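\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}_{L^1}}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Roman{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{A short proof of quantitative stability for optimal Schr\"odinger potentials\\ \&\\ The resulting turnpike property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the minimisation of the first Dirichlet eigenvalue of $-\Delta-V$ among potentials $0\leq V\leq 1$ of given mass. Mazari and Ruiz-Balet showed that, if the optimal sets are smooth and their shape Hessians are coercive, the eigenvalue deficit controls the squared $L^1$ distance to the set of minimisers. We derive this theorem from two elementary estimates, which share one quantity: a weighted variance of the competitor's eigenfunction on the boundary of the optimal set. The first estimate comes from a test function in the Rayleigh quotient, the second from the area of a triangle. No eigenfunction is differentiated with respect to the shape, and no continuity of the Hessian is needed. The uniform bounds on curvature, perimeter and coercivity in the original statement turn out to be superfluous. The integral turnpike property for the associated bilinear control problem follows.
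\end{abstract}

\section{Introduction}

\subsection{Setting and structure of the article}

This article gives a new proof of the main result of Mazari and Ruiz-Balet \cite[Theorem I]{MRB}, a stability inequality for a spectral optimisation problem. Its hypothesis concerns smooth infinitesimal deformations of an optimal set, while its conclusion concerns all admissible potentials, however rough. We first recall how this gap has been bridged so far, and where our ingredients come from.

\paragraph{Quantitative estimates through shape derivatives}
The inequality was obtained for the ball in \cite{M} and for general domains in \cite{MRB}. The proof in \cite{MRB} uses a formula for the shape Hessian at sets close to an optimal one, and estimates its modulus of continuity along the lines of \cite{DL}. This gives stability under $W^{2,p}$-small deformations and shows that optimal sets are isolated. A general competitor is then replaced by the solution of an auxiliary problem, and that solution by a level set of its eigenfunction, which must be shown to be a $W^{2,p}$-small graph. The gain in the second replacement is measured by a quantitative bathtub principle, proved by Schwarz rearrangement. Chambolle, Mazari-Fouquer and Privat \cite{CMP} later established the coercivity of the Hessian for large volume constraints; to deduce stability, they too rely on the procedure of \cite{DL}. The proof below needs none of these intermediate results.

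\paragraph{Second variations as trace inequalities}
Our first step turns the hypothesis into a trace inequality with weight $1/|\nabla u|$ on the boundary of the optimal set. This form of the second variation is not new. It appears as a necessary condition in the work of Monneau and Weiss \cite{MW} on the unstable obstacle problem, and of Chanillo, Kenig and To \cite{CKT} on composite membranes; see also \cite{FMP}. It is closely related to the interior Steklov problem that diagonalises the Hessian in \cite{CMP}.

\paragraph{Growth conditions in bang-bang control}
Our second step borrows from the theory of bang-bang controls. There, quadratic growth in $L^1$ is obtained by optimising over a threshold \cite{CWW} or by bounding a convex conjugate \cite{WW}, and the sharp second order conditions involve integrals over the switching surface \cite{CW,WW}. The bang-bang theorem of \cite{CW} asks for a Hessian that is weakly-$*$ continuous on measures. The Hessian of the eigenvalue has the singularity of a Green function, so it is not even finite on Dirac masses when $d\geq2$.

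What we add is the observation that the trace inequality can be applied directly to the eigenfunction of an arbitrary competitor, together with a bathtub inequality (Proposition \ref{Pr:Bathtub}) whose constant matches it.

\paragraph{Structure of the article}
\begin{itemize}
\item Subsection \ref{Su:Main} states the assumptions and the two theorems.
\item Section \ref{Se:Quanti} proves the quantitative inequality, Theorem \ref{Th:Quanti}.
\item Section \ref{Se:Turnpike} deduces the turnpike property, Theorem \ref{Th:Turnpike}.
\item The Appendix proves two standard lemmas and a side remark.
\end{itemize}

\subsection{The problems and the main results}\label{Su:Main}

\subsubsection{The spectral problem \& its stability}

\paragraph{The optimisation problem}
Let $\Omega\subset\mathbb R^d$ be a bounded connected open set of class $C^2$. For $V\in L^\infty(\Omega)$, put
\begin{equation}\label{Eq:Rayleigh}
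\lambda(V):=\min_{v\in W^{1,2}_0(\Omega)\setminus\{0\}}\frac{\int_\Omega|\nabla v|^2-\int_\Omega Vv^2}{\int_\Omega v^2}.
\end{equation}
This eigenvalue is simple. Its positive, $L^2$-normalised eigenfunction $u_V$ solves $-\Delta u_V=(\lambda(V)+V)u_V$. Given $V_0\in(0,|\Omega|)$, set
\[
\mathcal M:=\Big\{0\leq V\leq1,\ \int_\Omega V=V_0\Big\},\qquad
\overline\lambda:=\min_{\mathcal M}\lambda,\qquad
\mathcal I^*:=\{V\in\mathcal M,\ \lambda(V)=\overline\lambda\}.
\]
We write $\lambda(F)$ for $\lambda(\ind_F)$, and call a set $F$ \emph{optimal} if $\ind_F\in\mathcal I^*$. The minimum is attained, and each $V^*\in\mathcal I^*$ is the characteristic function of $E=\{u_{V^*}>\mu\}$ for some $\mu>0$ (Lemmas \ref{Le:Compact} and \ref{Le:Level}). The Lagrangian of the volume constraint at $E$ is
\[
L_E(F):=\lambda(F)+\mu^2|F|.
\]

\paragraph{Assumptions on the domain}
\begin{itemize}
\item[$(\mathbf H_1)$] Every optimal set that is a superlevel set, $\{u>\mu\}$ or $\{u\geq\mu\}$, of its eigenfunction $u$ has a $C^2$ boundary. As usual, this means that near each boundary point it is the region on one side of a $C^2$ graph.
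\item[$(\mathbf H_2)$] For each optimal set $E=\{u>\mu\}$, with outer normal $\nu$, there is $\alpha=\alpha(E)>0$ such that
\[
\limsup_{t\to0^+}\frac{L_E\big((\mathrm{Id}+t\Phi)E\big)-L_E(E)}{t^2}\geq\alpha\int_{\partial E}(\Phi\cdot\nu)^2
\]
for all $\Phi\in C_c^\infty(\Omega;\mathbb R^d)$ with $\int_{\partial E}\Phi\cdot\nu=0$.
\end{itemize}

\begin{remark}[Comparison with the original assumptions]
Assumption $(\mathbf A_1)$ of \cite{MRB} requires every optimal set to have a $C^3$ boundary, with uniform bounds on mean curvature and perimeter. It contains $(\mathbf H_1)$. Assumption $(\mathbf A_2)$ requires the first shape derivative of $L_E$ at $E$ to vanish, and the second to be at least $\alpha\|\Phi\cdot\nu\|^2_{L^2(\partial E)}$. It does so for all admissible fields, with or without zero flux, and with one $\alpha$ for all $E$. A small multiple of any $\Phi\in C^\infty_c$ is admissible, so $(\mathbf A_2)$ implies $(\mathbf H_2)$. The normalisation of the second derivative only affects $\alpha$ by a factor $2$, and the value of the Lagrange multiplier is checked in Remark \ref{Re:Multiplier}.
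\end{remark}

\begin{remark}[Regarding representatives]\label{Re:Rep}
Optimal sets are only determined up to null sets, which is why $(\mathbf H_1)$ names the representatives it applies to. It ensures that $\partial E$ is the whole level set $\{u=\mu\}$. The same identity is used in \cite{MRB}, in the proof of Lemma 9 and when nearby level sets are written as graphs over $\partial E$. Regularity of the open set $\{u>\mu\}$ alone would leave room for a local maximum of height exactly $\mu$ outside $\overline E$. Appendix \ref{An:Rep} shows that optimality forbids such a point if $d\geq2$ and $(d-2)\overline\lambda<2$, so always in the plane. In the other cases we exclude it through the regularity of $\{u\geq\mu\}$.
\end{remark}

\paragraph{Statement of the result}

\begin{theorem}\label{Th:Quanti}
Under $(\mathbf H_1)$--$(\mathbf H_2)$, and in particular under $(\mathbf A_1)$--$(\mathbf A_2)$ of \cite{MRB}, there is $C=C(V_0,\Omega)>0$ such that
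\[
\forall V\in\mathcal M,\qquad \lambda(V)-\overline\lambda\geq C\,\dist(V,\mathcal I^*)^2.
\]
\end{theorem}

\subsubsection{The bilinear control problem \& the turnpike property}

Fix $y_0\in L^\infty(\Omega)$ with $y_0\geq0$ and $y_0\neq0$. A control is a measurable function $\mathcal V$ such that $\mathcal V(t,\cdot)\in\mathcal M$ for a.e.\ $t$. Its state $y_{\mathcal V}$ solves
\[
\partial_ty-\Delta y=\mathcal Vy\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0,\cdot)=y_0.
\]

\begin{theorem}\label{Th:Turnpike}
Under $(\mathbf H_1)$--$(\mathbf H_2)$, there is a constant $M$, independent of $T>0$, such that every control $\mathcal V_T^*$ maximising $\int_\Omega y_{\mathcal V}(T,\cdot)$ satisfies
\[
\int_0^T\dist\big(\mathcal V_T^*(t,\cdot),\mathcal I^*\big)^2\,dt\leq M.
\]
\end{theorem}

\paragraph{Notational conventions}
\begin{itemize}
\item $a_+:=\max(a,0)$, and integrals over hypersurfaces use the surface measure.
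\item $X$ is the space of functions in $C^1(\overline\Omega)$ that vanish on $\partial\Omega$.
\end{itemize}

\section{Proof of Theorem \ref{Th:Quanti}: the spectral inequality}\label{Se:Quanti}

\subsection{Structure of the proof}

\begin{itemize}
\item \underline{Step 0:} Given an optimal set $E$, we write the deficit as a difference, $\lambda(V)-\overline\lambda=Q(u_V)-\int_\Omega(V-\ind_E)u_V^2$. We also define a variance $\Theta$ on $\partial E$.
\item \underline{Step 1:} We show that $Q\geq(1+\kappa)\Theta$ for some $\kappa>0$.
\item \underline{Step 2:} We show that $\int_\Omega(V-\ind_E)v^2\leq(1+\kappa)\Theta(v)-c\|V-\ind_E\|_{L^1}^2$ whenever $v$ is $C^1$-close to the eigenfunction of $E$.
\item \underline{Step 3:} We subtract the two estimates and conclude by compactness.
\end{itemize}

\subsection{Step 0: Preliminaries}

The next two lemmas are standard. Their proofs are given in the Appendix.

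\begin{lemma}\label{Le:Compact}
Every sequence in $\mathcal M$ has a subsequence $(V_k)$ for which there is $V\in\mathcal M$ with $\lambda(V_k)\to\lambda(V)$ and $u_{V_k}\to u_V$ in $C^1(\overline\Omega)$.
\end{lemma}

\begin{lemma}\label{Le:Level}
Let $V^*\in\mathcal I^*$ and $u=u_{V^*}$. There is $\mu>0$ such that $V^*=\ind_E$ a.e., where $E=\{u>\mu\}$. Under $(\mathbf H_1)$, we have $\partial E=\{u=\mu\}$ and $\partial_\nu u<0$ on $\partial E$.
\end{lemma}

Until the end of Step 2, we fix such $u$, $\mu$ and $E$. Let $\Sigma:=\partial E$, a compact subset of $\Omega$, and let $g:=|\nabla u|$ on $\Sigma$. Thus $g$ is continuous and positive, and $\nabla u=-g\nu$ on $\Sigma$. For $v\in X$, define
\[
Q(v):=\int_\Omega|\nabla v|^2-\int_\Omega(\overline\lambda+\ind_E)v^2,
\]
as well as the weighted mean and variance
\[
m(v):=\frac{\int_\Sigma v/g}{\int_\Sigma1/g},\qquad
\Theta(v):=\mu\int_\Sigma\frac{(v-m(v))^2}{g}.
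\]
The equation for $u$ gives $Q(u+tv)=t^2Q(v)$. By \eqref{Eq:Rayleigh}, for all $V\in L^\infty(\Omega)$ and $v\in X$,
\begin{equation}\label{Eq:Deficit}
\big(\lambda(V)-\overline\lambda\big)\int_\Omega v^2\leq Q(v)-\int_\Omega(V-\ind_E)v^2,\qquad\text{with equality if }v=u_V.
\end{equation}

\subsection{Step 1: A trace inequality}

Assumption $(\mathbf H_2)$ bounds the eigenvalue of a deformed set from below. To exploit it, we only need an upper bound for that eigenvalue, and any test function provides one.

\begin{proposition}\label{Pr:Trace}
Let $\kappa:=\alpha/(\mu\max_\Sigma g)$. Then $Q(v)\geq(1+\kappa)\Theta(v)$ for all $v\in X$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pr:Trace}]
Let $\Phi\in C_c^\infty(\Omega;\mathbb R^d)$, $\varphi:=\Phi\cdot\nu$ and $E_t:=(\mathrm{Id}+t\Phi)E$. By Hadamard's formula \cite[Section 5.2]{HP}, the derivative of $s\mapsto\int_{E_s}f$ is the integral over $\partial E_s$ of $f$ times the normal velocity. Pulled back to $\Sigma$ and integrated in $s$, it states that, for $f\in C^1(\overline\Omega)$ and small $t$,
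\begin{equation}\label{Eq:Hadamard}
\int_\Omega(\ind_{E_t}-\ind_E)f=\int_0^t\!\!\int_\Sigma f\big(y+s\Phi(y)\big)\,\varphi_s(y)\,dy\,ds,
\end{equation}
where $\varphi_s:=\Phi\cdot\operatorname{Cof}(I+sD\Phi)\nu=\varphi+O(s)$ uniformly on $\Sigma$.

Suppose that $\int_\Sigma\varphi=0$. The choice $f=1$ gives $|E_t|-|E|=O(t^2)$. Next, choose $f=(u+tv)^2-\mu^2$. Since $u$ and $v$ are $C^1$, we have, uniformly for $y\in\Sigma$ and $0\leq s\leq t$,
\[
f\big(y+s\Phi(y)\big)=2\mu\big(tv(y)-sg(y)\varphi(y)\big)+o(t).
\]
Therefore
\[
\int_\Omega(\ind_{E_t}-\ind_E)(u+tv)^2=\mu^2\big(|E_t|-|E|\big)+t^2\mu\int_\Sigma(2v\varphi-g\varphi^2)+o(t^2).
\]
Now apply \eqref{Eq:Deficit} to the potential $\ind_{E_t}$ and the function $u+tv$. The right-hand side is $O(t^2)$, so dividing by $\int_\Omega(u+tv)^2=1+O(t)$ changes it by $O(t^3)$. We obtain
\[
L_E(E_t)-L_E(E)\leq t^2\Big(Q(v)-\mu\int_\Sigma(2v\varphi-g\varphi^2)\Big)+o(t^2),
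\]
and $(\mathbf H_2)$ yields
\begin{equation}\label{Eq:Dual}
Q(v)\geq\mu\int_\Sigma(2v\varphi-g\varphi^2)+\alpha\int_\Sigma\varphi^2.
\end{equation}

This inequality extends to every $\varphi\in L^2(\Sigma)$ with zero integral. Indeed, approximate $\varphi\nu$ in $L^2(\Sigma;\mathbb R^d)$ by fields $\Phi_n\in C_c^\infty(\Omega;\mathbb R^d)$, and subtract $(\int_\Sigma\Phi_n\cdot\nu)\Psi$, where $\Psi$ is a fixed such field with $\int_\Sigma\Psi\cdot\nu=1$.

Take $\varphi=(v-m(v))/g$, which has zero integral by the definition of $m(v)$. Then $\mu\int_\Sigma v\varphi=\mu\int_\Sigma g\varphi^2=\Theta(v)$ and $\alpha\int_\Sigma\varphi^2\geq\kappa\,\Theta(v)$, so \eqref{Eq:Dual} gives the claim.
\end{proof}

\begin{remark}[The Lagrange multiplier]\label{Re:Multiplier}
For any $\Phi$, \eqref{Eq:Deficit} with $v=u$ and \eqref{Eq:Hadamard} with $f=u^2-\mu^2$ give $L_E(E_t)-L_E(E)\leq O(t^2)$ for both signs of $t$. Hence the first shape derivative of $L_E$ vanishes whenever it exists. The only $\Lambda$ for which $E$ can be critical for $\lambda-\Lambda|\cdot|$ is thus $-\mu^2$, and $L_E$ is the Lagrangian of \cite{MRB}.
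\end{remark}

\subsection{Step 2: A bathtub inequality with a boundary term}

This step uses neither $(\mathbf H_2)$ nor any equation for $v$. For $v=u$, the term $\Theta(v)$ vanishes and the statement is a quantitative bathtub principle for $u^2$.

\begin{proposition}\label{Pr:Bathtub}
For every $\kappa>0$ there are $c,\eta>0$ such that, for all $V\in\mathcal M$ and all $v\in X$ with $\|v-u\|_{C^1}\leq\eta$,
\[
\int_\Omega(V-\ind_E)v^2\leq(1+\kappa)\Theta(v)-c\,\|V-\ind_E\|_{L^1}^2.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pr:Bathtub}]
Define $\varepsilon>0$ by $(1+\varepsilon)^4=1+\kappa$, and set
\[
h:=V-\ind_E,\qquad z:=v^2-m(v)^2,\qquad b:=\frac{2\mu g}{1+\varepsilon}.
\]

\underline{Choice of $\eta$.} Since $\Sigma$ is $C^2$, for small $r$ the map $(y,s)\mapsto y+s\nu(y)$ is a $C^1$ diffeomorphism from $\Sigma\times(-r,r)$ onto an open neighbourhood $N\subset\Omega$ of $\Sigma$. Its Jacobian is at most $1+\varepsilon$, and $E\cap N$ corresponds to $s<0$. Taking first $r$ and then $\eta$ small enough, we ensure that $\|v-u\|_{C^1}\leq\eta$ implies:
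\begin{enumerate}
\item[(a)] $\frac{d}{ds}z(y+s\nu(y))\leq-b(y)$ for $y\in\Sigma$ and $|s|<r$;
\item[(b)] $z\geq\eta$ in $E\setminus N$, and $z\leq-\eta$ in $\Omega\setminus(E\cup N)$;
\item[(c)] $z^2\leq4\mu^2(1+\varepsilon)(v-m(v))^2$ on $\Sigma$.
\end{enumerate}
Here (a) holds by uniform continuity, because $\partial_\nu(u^2)=-2\mu g<-b$ on $\Sigma$. For (b), note that $|m(v)-\mu|\leq\eta$ and that $u^2-\mu^2$ has no zero in the compact set $\overline\Omega\setminus N$. For (c), note that $|v+m(v)|\leq2\mu+2\eta$ on $\Sigma$.

\underline{Integration along the normals.} Let $0\leq\tau\leq\eta$. We have $\int_\Omega h=0$ and $|h|\leq1$, with $h\leq0$ in $E$ and $h\geq0$ outside $E$. Hence
\[
\int_\Omega hv^2+\tau\|h\|_{L^1}=\int_\Omega\big(hz+\tau|h|\big)\leq\int_E(\tau-z)_++\int_{\Omega\setminus E}(\tau+z)_+.
\]
By (b), the last two integrands vanish outside $N$. By (a), at the point $y+s\nu(y)$ they are at most $(\tau-z(y)-b(y)|s|)_+$ and $(\tau+z(y)-b(y)|s|)_+$ respectively. The area of a triangle is $\int_0^\infty(a-bs)_+\,ds=a_+^2/(2b)$, so
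\[
\int_\Omega hv^2+\tau\|h\|_{L^1}\leq(1+\varepsilon)^2\int_\Sigma\frac{(\tau-z)_+^2+(\tau+z)_+^2}{4\mu g}.
\]
The numerator is at most $(|z|+\tau)^2+\tau^2\leq(1+\varepsilon)z^2+(2+\varepsilon^{-1})\tau^2$. With (c), this gives
\[
\int_\Omega hv^2+\tau\|h\|_{L^1}\leq(1+\varepsilon)^4\,\Theta(v)+K\tau^2,
\]
where $K$ does not depend on $V$, $v$ or $\tau$.

\underline{Choice of $\tau$.} Increase $K$ so that $|\Omega|\leq2K\eta$. Then $\tau=\|h\|_{L^1}/(2K)$ lies in $[0,\eta]$, and the claim follows with $c=1/(4K)$.
\end{proof}

\subsection{Step 3: Proof of Theorem \ref{Th:Quanti}}

\begin{proof}[Proof of Theorem \ref{Th:Quanti}]
If the theorem fails, there are $V_k\in\mathcal M$ such that
\begin{equation}\label{Eq:Contra}
\lambda(V_k)-\overline\lambda<\tfrac1k\dist(V_k,\mathcal I^*)^2.
\end{equation}
The distances are at most $|\Omega|$, so $\lambda(V_k)\to\overline\lambda$. By Lemma \ref{Le:Compact}, along a subsequence, $u_k:=u_{V_k}$ converges in $C^1(\overline\Omega)$ to $u=u_{V^*}$ for some $V^*\in\mathcal I^*$. Write $V^*=\ind_E$ as in Lemma \ref{Le:Level}. For this one set $E$, take $\kappa$ from Proposition \ref{Pr:Trace}, and then $c$ and $\eta$ from Proposition \ref{Pr:Bathtub}. For large $k$ we have $\|u_k-u\|_{C^1}\leq\eta$, and the equality case of \eqref{Eq:Deficit} gives
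\begin{align*}
\lambda(V_k)-\overline\lambda&=Q(u_k)-\int_\Omega(V_k-\ind_E)u_k^2\\
&\geq Q(u_k)-(1+\kappa)\Theta(u_k)+c\,\|V_k-\ind_E\|_{L^1}^2\\
&\geq c\,\dist(V_k,\mathcal I^*)^2.
\end{align*}
This contradicts \eqref{Eq:Contra} once $k\geq1/c$.
\end{proof}

\section{Proof of Theorem \ref{Th:Turnpike}}\label{Se:Turnpike}

The comparison with a static control used here is due to \cite[Section 3]{MRB}. We only replace the spectral expansion made there by a single test function.

\begin{proof}[Proof of Theorem \ref{Th:Turnpike}]
Fix $V^*\in\mathcal I^*$ and $u=u_{V^*}$, and let $\overline y\geq0$ be the state of the static control $V^*$. Testing its equation with $u$ gives $\int_\Omega\overline y(T,\cdot)u=Ae^{-\overline\lambda T}$, where $A:=\int_\Omega y_0u>0$.

Let $y$ be the state of $\mathcal V_T^*$, and put $\ell(t):=\lambda(\mathcal V_T^*(t,\cdot))$. Testing its equation with $y$ and using \eqref{Eq:Rayleigh}, we get $\frac{d}{dt}\|y\|_{L^2}^2\leq-2\ell(t)\|y\|_{L^2}^2$. Optimality, the Cauchy--Schwarz inequality and Gr\"onwall's lemma then give
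\[
\frac{Ae^{-\overline\lambda T}}{\|u\|_{L^\infty}}\leq\int_\Omega\overline y(T,\cdot)\leq\int_\Omega y(T,\cdot)\leq|\Omega|^{1/2}\|y_0\|_{L^2}\,e^{-\int_0^T\ell}.
\]
Taking logarithms and applying Theorem \ref{Th:Quanti} for a.e.\ $t$, we find
\[
C\int_0^T\dist\big(\mathcal V_T^*(t,\cdot),\mathcal I^*\big)^2dt\leq\int_0^T(\ell-\overline\lambda)\leq\log\frac{|\Omega|^{1/2}\|y_0\|_{L^2}\|u\|_{L^\infty}}{A}.\qedhere
\]
\end{proof}

\section{Conclusion}

In this proof a competitor $V$ is never turned into a deformation of an optimal set. It is handled through its eigenfunction, which is $C^1$ however rough $V$ may be, and through the trace of that eigenfunction on one fixed hypersurface. This is why the shape Hessian is needed only at the optimal set, and why no hypothesis has to be uniform over $\mathcal I^*$. As in \cite{MRB}, the constant $C$ comes from compactness and is not explicit.

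\appendix

\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma \ref{Le:Compact}}

For $V\in\mathcal M$, \eqref{Eq:Rayleigh} gives $-1<\lambda(V)\leq\lambda(0)$, so $|\Delta u_V|\leq(1+\lambda(0))u_V$. In a bounded $C^2$ domain, any $w\in W^{1,2}_0$ with $\Delta w\in L^p$, $2\leq p<\infty$, satisfies $\|w\|_{W^{2,p}}\leq C_p\|\Delta w\|_{L^p}$ \cite[Theorem 9.15 and Lemma 9.17]{GT}. Start from $\|u_V\|_{L^2}=1$ and alternate this estimate with the Sobolev embedding. After finitely many steps, the $u_V$ are bounded in $W^{2,p}$ for some $p>d$. They are therefore relatively compact in $C^1(\overline\Omega)$.

Along a subsequence, then, $V_k\to V\in\mathcal M$ weakly-$*$ in $L^\infty$, $\lambda(V_k)\to\lambda_\infty$, and $u_{V_k}\to w$ in $C^1(\overline\Omega)$. The limit $w\in X$ satisfies $-\Delta w=(\lambda_\infty+V)w$, $w\geq0$ and $\|w\|_{L^2}=1$. It is an eigenfunction that is not orthogonal to $u_V$. Hence $\lambda_\infty=\lambda(V)$ and $w=u_V$.\qed

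\subsection{Proof of Lemma \ref{Le:Level}}

Choose $\mu$ with $|\{u>\mu\}|\leq V_0\leq|\{u\geq\mu\}|$, and a set $F$ of measure $V_0$ between these two sets. We have $\mu>0$ because $V_0<|\Omega|$. Since
\[
\int_\Omega(\ind_F-V^*)u^2=\int_\Omega(\ind_F-V^*)(u^2-\mu^2)\geq0,
\]
the Rayleigh quotient of $u$ for the potential $\ind_F$ is at most $\overline\lambda\leq\lambda(F)$. So $u$ is also the first eigenfunction for $\ind_F$, with eigenvalue $\overline\lambda$. Subtracting the two equations gives $V^*=\ind_F$. Now $-\Delta u=(1+\overline\lambda)u>0$ a.e.\ in $F$, while $\Delta u=0$ a.e.\ in $\{u=\mu\}$ because $u\in W^{2,2}$. Thus $F=E:=\{u>\mu\}$ up to a null set.

Assume $(\mathbf H_1)$. In $E$, the function $u$ is superharmonic and larger than its boundary value $\mu$. Hopf's lemma \cite[Lemma 3.4]{GT} gives $\partial_\nu u<0$ on $\partial E$.

It remains to show that $Z:=\{u=\mu\}\setminus\overline E$ is empty. In $\Omega\setminus\overline E$ we have $u\leq\mu$ and $-\Delta u=\overline\lambda u$. If $|Z|>0$, then $\overline\lambda=0$, and by the strong maximum principle $u\equiv\mu$ on a component of $\Omega\setminus\overline E$. At a boundary point of that component, $u=\mu$ and $\nabla u=0$, which is impossible both on $\partial\Omega$ and on $\partial E$. So $|Z|=0$, and $\{u\geq\mu\}=\overline E\cup Z$ is an optimal set. By $(\mathbf H_1)$, it has positive measure in every neighbourhood of each of its points. This fails at any point of $Z$, so $Z=\emptyset$.\qed

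\subsection{Complement to Remark \ref{Re:Rep}}\label{An:Rep}

This subsection is not used in the proofs of the theorems. Let $d\geq2$, and assume only that the open optimal set $E=\{u>\mu\}$ has a $C^2$ boundary. We show that if $u(x_0)=\mu$ for some $x_0\notin\overline E$, then $(d-2)\overline\lambda\geq2$.

Let $B$ be the ball of small radius $\rho$ centred at $x_0$, and $B_1$ the unit ball. Near $x_0$ the function $u$ is smooth, with $\nabla u(x_0)=0$ and $\Delta u(x_0)=-\overline\lambda\mu$. Hence
\[
\int_B(\mu^2-u^2)=\frac{\overline\lambda\mu^2|B_1|}{d+2}\,\rho^{d+2}+o(\rho^{d+2}).
\]
Let $S\subset E$ be the layer of constant width along $\partial E$ with $|S|=|B|$. Its width is $O(\rho^d)$, so $\int_S(u^2-\mu^2)\leq C_0\mu^2\rho^{2d}$ for some constant $C_0$.

Given $\psi\in C_c^\infty(\mathbb R^d)$, apply \eqref{Eq:Deficit} with $V=\ind_E+\ind_B-\ind_S\in\mathcal M$ and $v=u+\mu\rho^2\psi((\cdot-x_0)/\rho)$. The left-hand side is non-negative. Dividing by $\mu^2\rho^{d+2}$, we get, as $\rho\to0$,
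\[
2\int_{B_1}\psi-\int_{\mathbb R^d}|\nabla\psi|^2\leq\frac{\overline\lambda|B_1|}{d+2}+C_0\rho^{d-2}+o(1).
\]
If $d=2$, multiples of logarithmic cut-off functions make the left-hand side arbitrarily large, so $x_0$ cannot exist. If $d\geq3$, let $\psi$ approach the Newtonian potential of $\ind_{B_1}$, which equals $\frac1{2(d-2)}-\frac{|x|^2}{2d}$ in $B_1$. The left-hand side tends to $\frac{2|B_1|}{(d-2)(d+2)}$, and therefore $(d-2)\overline\lambda\geq2$.\qed

\end{document}
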